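# The Label Complexity of Active Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Active measurement estimates a scientific total from AI predictions and a few human labels. It is unbiased however poor the predictions are, but it has not been known how many of its labels are necessary. We answer this question when the prediction errors follow a Gaussian process, comparing against all adaptive and nonlinear procedures. For every covariance $K$, an unbiased estimate of all units with error covariance at most a diagonal matrix $D$ costs exactly $\operatorname{tr}K(K+D)^{-1}$ labels on average. This extends the Godambe–Joshi bound to arbitrarily correlated Gaussian errors. For two standard families of spatial models, we show that measuring the total alone is cheaper by at most a constant factor. In particular, on every attractive Markov random field, active measurement with $3n+1$ labels can match any unbiased procedure that uses $n$. On these fields we also give an acquisition rule that is exactly optimal for the unit-level problem at all precision levels simultaneously. The lower bounds extend to biased procedures whose confidence intervals survive undetectable model errors.

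## 1 Introduction

Scientists increasingly make measurements by running an AI model over a large dataset and correcting it with a small labeled sample [1–6]. Each new method saves labels relative to earlier ones. Without a lower bound, however, we cannot tell whether much larger savings remain.

As an example, Hamilton et al. [1] count the birds in a photograph divided into 1,426 tiles. Their *active measurement* procedure repeatedly samples a tile, forms an importance sampling estimate, and updates the predictor. They observe that the prediction errors are spatially correlated and suggest modeling them with a Gaussian process. They also suggest choosing early labels to improve the model.

Correlation makes many other strategies available. A scientist could follow up on surprising labels, arrange the sample so that errors cancel, or use every label in one nonlinear estimate. Since only one number is wanted, it may even seem wasteful to learn the count in each tile. Could some such method need a hundred times fewer labels?

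We show that, for standard spatial error models, *measuring the total is as hard as learning the individual values well enough for importance sampling*. Our results hold for every dataset size and every target error.

- For every covariance, we find the exact number of labels needed for an unbiased map of all units, and a procedure that attains it (§4).
- For attractive Markov fields and for stationary fields with a radially decreasing spectrum, the total alone costs a constant fraction as much. Active measurement is therefore optimal up to a constant factor (§5). This is our main result.
- Plain uncertainty sampling is nearly optimal without a designed initial sample. On attractive fields, a new acquisition rule produces an exactly optimal map at all times (§6).
- Giving up unbiasedness saves at most a constant factor if confidence intervals must be robust (§7).

All proofs are in Appendix A.

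## 2 Measurement procedures

There is a set $\Omega$ of $N$ units with unknown values $f\in\mathbb R^\Omega$, and we want $F=\sum_s f(s)$. An AI model supplies predictions $g$. The *working model* for the residuals $r=f-g$ is $\mathcal N(0,K)$, where $K$ is positive definite.

A *procedure* labels units one at a time, stops with a labeled set $S$, and reports an estimate $\hat F$. Each decision may be any measurable function of private randomness and the labels seen so far. The procedure is *unbiased* if $\mathbb E[\hat F\mid f]=F$ for every $f\in\mathbb R^\Omega$, whether or not the working model holds. Its *cost* is $\mathbb E|S|$ and its *error* is $\mathbb E(\hat F-F)^2$, both averaged over the working model. For $V>0$, let $n_{\rm tot}(V)$ be the infimum of the costs of unbiased procedures with error at most $V$.

Let $K_S$ be the principal submatrix of $K$ on $S$, and let $J_S$ be $K_S^{-1}$ padded with zeros to size $N\times N$. After labeling $S$, the updated predictions and their uncertainty are

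$$
g_S=g+KJ_Sr,\qquad G_S=K-KJ_SK,\qquad \sigma_S(s)=\sqrt{G_S(s,s)},\qquad Z(S)=\sum_s\sigma_S(s).
$$

> **Algorithm 1: Active measurement with a Gaussian process**
>
> **Require:** initially labeled set $S_0$, burn-in $m$, averaging length $T$.
>
> For $t=1,\dots,m+T$, with $S=S_{t-1}$:
> 1. Sample $s_t\sim q_t=\sigma_S/Z(S)$ and obtain $f(s_t)$.
> 2. Form $\hat F_t=\sum_s g_S(s)+\dfrac{f(s_t)-g_S(s_t)}{q_t(s_t)}$.
> 3. Set $S_t=S\cup\{s_t\}$.
>
> **Return** the average of the last $T$ estimates. (Once all units are labeled, set $\hat F_t=F$.)

Line 2 is the regression-adjusted estimator of [5]. It reduces to the estimator of [1] when $q_t$ is proportional to the predictions on the unlabeled units. As in [1], the $\hat F_t$ are unbiased and have uncorrelated errors. The sets $S_t$ are independent of $f$, and given $S_{t-1}=S$ the error of $\hat F_t$ is at most $\sum_{s\notin S}\sigma_S(s)^2/q_t(s)=Z(S)^2$. Since $Z$ decreases as labels are added,

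$$
\mathbb E(\hat F-F)^2\le \mathbb E\,Z(S_m)^2/T. \tag{1}
$$

With $m=0$ and the best initial set, Algorithm 1 thus reaches error $V$ using at most $n_{\rm AM}(V)+1$ labels, where

$$
n_{\rm AM}(V)=\min_{R\subseteq\Omega}\big\{|R|+Z(R)^2/V\big\}.
$$

The first term pays for training and the second for estimation.

Our lower bounds begin by showing that every unbiased procedure can be replaced by a simple one.

**Proposition 1.** *Suppose a procedure is unbiased for a vector of weighted totals $C^\top f$ and has finite error. Let $J=\mathbb E J_S$, with pseudoinverse $J^+$. Then the columns of $C$ lie in the range of $J$, and the error covariance is at least $C^\top(J^+-K)C$. Equality is attained by the unbiased procedure that draws $S$ from the same marginal law, independently of $f$, and reports $C^\top g+C^\top J^+J_Sr$.*

## 3 Related work

Active measurement [1] develops ideas from detector-based counting [2] and active testing [3]. Recent methods combine adaptive sampling with regression adjustment [4–6]. Their efficiency results optimize the acquisition rule for a given estimator or compare particular estimators. We compare against all procedures and include the cost of training.

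Godambe and Joshi [7] proved the classical lower bound for unbiased estimation with independent errors. For correlated errors, Mukerjee and Sengupta [8] characterized optimal strategies among linear estimators and fixed-size designs, as an optimization over designs. Proposition 1 shows that in the Gaussian case this linear problem also governs adaptive, nonlinear procedures. It parallels the fact that adaptation does not help in Gaussian estimation without an unbiasedness constraint [10]. Loonis and Mary [9] study determinantal designs with fixed-weight estimators. The identity (3) below is known [11, 12], and volume sampling is known to give unbiased regression estimates [13]. To our knowledge, the optimality statements in Propositions 2 and 4 are new.

Several proofs adapt existing techniques. The stationary lower bound uses the Schur product method developed for deterministic quadrature [15, 16]. Our general analysis of uncertainty sampling follows volume arguments for subspace approximation [17] and randomly pivoted Cholesky [18, 19]. A $\log\log$ overhead is known for the latter, which samples by variance [20]. For attractive fields we combine Foster's identity [22] with the clustering argument of [21]. Nested couplings of determinantal samples exist by stochastic domination [23], and random forests give a related coupling [24]. Our contribution there is an explicit rule that only adds units. The duality argument of §7 is in the spirit of Donoho [25].

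## 4 The cost of a map

Scientists often want totals over many regions, some chosen after labeling. This calls for an *unbiased map*: a vector $\hat f$ with $\mathbb E[\hat f\mid f]=f$. For a nonnegative diagonal matrix $D$, define

$$
d(D)=\operatorname{tr}K(K+D)^{-1},\qquad 
P_D(S)=\frac{\det K_S\prod_{s\notin S}D_{ss}}{\det(K+D)}.
$$

The distribution $P_D$ is a determinantal point process, so it can be sampled in polynomial time.

**Proposition 2 (exact label complexity).** *For every $K$ and $D$, an unbiased map with error covariance at most $D$ has cost at least $d(D)$. If $S\sim P_D$, the map*

$$
\hat f=g_S+DJ_Sr \tag{2}
$$

*is unbiased, has error covariance exactly $D$, and has cost exactly $d(D)$.*

The estimator (2) fits the model to all labels and adds a rescaled leave-one-out residual at each labeled unit. Its errors are uncorrelated across units, however correlated the residuals are. For diagonal $K$, it samples units independently with probabilities $\pi_s=K_{ss}/(K_{ss}+D_{ss})$. The error of its total is then $\sum_sK_{ss}(1/\pi_s-1)$, which is the Godambe–Joshi bound.

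**Choosing the precision.** If $\operatorname{tr}D\le V$, then (2) estimates every weighted total $c^\top f$ with $c\in[-1,1]^\Omega$ with error at most $V$. The cheapest such choice solves a convex program in $N$ variables:

$$
n_{\rm map}(V)=\min\{d(D):\operatorname{tr}D\le V\}.
$$

**Proposition 3.** *For every $K$,*

$$
n_{\rm tot}(V)\le n_{\rm map}(V)\le n_{\rm AM}(V)\le 2\,n_{\rm map}(V).
$$

*Moreover, an unbiased map with error at most $V$ for each weighted total with $c\in[-1,1]^\Omega$ has cost at least $\frac2\pi n_{\rm map}(V)$.*

The factor 2 is achieved in expectation by drawing the initial set from $P_D$ for the minimizing $D$. This gives a concrete way to choose the early labels.

## 5 The cost of the total

Can the total be measured without paying for a map? For some covariances it can. Split the units into independent pairs, with unit variances and correlation $-1+2/N^2$ within each pair. Labeling one uniformly random pair gives error at most 1, so $n_{\rm tot}(1)\le2$. However, a pair containing $s$ contributes at least $1/(1+D_{ss})$ to $d(D)$, so $n_{\rm map}(1)\ge N/2-1$. Some assumption on $K$ is therefore necessary. We treat two standard families.

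**Attractive fields.** Call $K$ *attractive* if $K^{-1}$ has nonpositive off-diagonal entries. This includes every proper conditional autoregression with nonnegative coefficients, on any graph. The class is preserved by adding independent noise and by positively rescaling each unit. The error scale may therefore vary with the predicted count.

**Radial fields.** Let $\Omega$ be a periodic grid in $p$ dimensions, with frequencies $\omega\in(-\frac12,\frac12]^p$. Call $K$ *radial* if it is translation invariant and its eigenvalue $\lambda_\omega$ is a nonincreasing function of the Euclidean norm $|\omega|$. Matérn and squared-exponential spectra qualify, with or without added white noise. Let $\kappa_p$ be the number of balls of radius $\frac12$ needed to cover the unit ball. Thus $\kappa_1=2$, $\kappa_2=7$ and $\kappa_p\le5^p$.

**Proposition 4 (optimality of active measurement).** *For every $V>0$:*

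*(a) If $K$ is attractive, then $n_{\rm AM}(V)\le3\,n_{\rm tot}(V)$.*

*(b) If $K$ is radial, then $n_{\rm map}(V)\le2\kappa_p\,n_{\rm tot}(V)$, and hence $n_{\rm AM}(V)\le4\kappa_p\,n_{\rm tot}(V)$.*

The constants do not depend on $N$, the target error, the correlation length or the smoothness. In both families, the convex program $n_{\rm map}(V)$ determines the label complexity of the total up to a constant factor.

The proof of (a) explains why measuring requires learning. If any unbiased procedure has cost $n$ and error $V$, then its own labeled set satisfies $\mathbb E Z(S)^2\le2nV$. Its labels have therefore already trained a model with which $2n$ importance samples give error at most $V$.

## 6 Acquisition schemes

**Uncertainty sampling.** Proposition 4 allows a designed initial set. Algorithm 1 can also start with no labels, because the samples it draws for estimation train the model well.

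**Proposition 5.** *Run Algorithm 1 with $S_0=\emptyset$ and $T=m$, so that it uses at most $2m$ labels. Its error is at most $V$ in each of the following cases.*

*(a) $K$ is arbitrary, $k\ge\max\{2,n_{\rm AM}(V)\}$ is an integer, and $m\ge k\max\{64,\ 2+2\lceil\log_2\log_2k\rceil\}$.*

*(b) $K$ is attractive, some unbiased procedure has error at most $V$ and cost at most $n$, where $n\ge1$, and $m\ge220n$.*

The maximum in (a) equals 64 whenever $k\le2^{2^{31}}$. Part (b) removes the iterated logarithm altogether.

**Exact optimality at all times.** A scientist may later want more precision. Drawing a new sample from $P_{D/2}$ would waste the labels already collected for $P_D$. For attractive fields, an explicit rule avoids this waste. Fix a positive diagonal matrix $D$ and start with no labels. In continuous time $t$, with current labeled set $S$, label each remaining unit $s$ at rate

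$$
\eta_t(s\mid S)=\big[(tK+D)^{-1}G_S\big]_{ss}.
$$

**Proposition 6.** *If $K$ is attractive, these rates are nonnegative, and the labeled set at every time $t>0$ has law $P_{D/t}$.*

Applying (2) with $D/t$ gives an unbiased map with error covariance $D/t$. At each fixed $t$, its cost is the smallest possible, even among procedures designed for that one precision.

## 7 Confidence intervals

A scientist may care more about valid error bars than about exact unbiasedness. We show that a modest requirement on coverage already implies our lower bounds, up to constants.

Suppose the AI model has an additional systematic error $h$, so that $r\sim\mathcal N(h,K)$. Call $h$ *$n$-undetectable* if $h^\top J_Uh\le1$ whenever $|U|\le n$. Such an error shifts every linear combination of $n$ labels by at most one standard deviation.

**Proposition 7.** *Let $K$ be arbitrary, $n\ge1$ an integer, and $\varepsilon>0$. Suppose a procedure labels at most $n$ units and reports an interval such that:*

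- *for every $n$-undetectable $h$, it covers $F$ with probability at least $0.95$;*
- *for $h=0$, its length is at most $2\varepsilon$ with probability at least $0.95$.*

*Then some unbiased procedure labels at most $2n$ units and has error at most $5\varepsilon^2$.*

*Conversely, suppose an unbiased procedure labels at most $n$ units and has error at most $V$. Then $n$ labels suffice for an interval of half-width $\sqrt{40V}$ with coverage at least $0.95$ for every $2n$-undetectable $h$.*

For attractive $K$, any procedure as in the first part therefore satisfies $n\ge n_{\rm AM}(5\varepsilon^2)/6$.

## 8 Conclusions, Limitations, Future Work

We determined the exact cost of an unbiased map for every Gaussian error covariance. For attractive and radial fields, we showed that the total costs as much up to a constant factor, and that active measurement attains this cost up to a constant factor. Within these models, larger savings must come from better predictions.

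Our lower bounds use Gaussianity, although they apply even to procedures that know $K$. The upper bounds on error need only $\mathbb E[rr^\top]\preceq K$, because our estimators are linear in $r$ and sample independently of it. Model updating here means Gaussian process regression on the residuals. We do not analyze neural network fine-tuning or the cost of learning $K$. Our error bounds are averages over the working model. We have not optimized the constants or run experiments.

It remains open to find the best constant in Proposition 4(a) and to characterize the covariances for which the total is much cheaper than a map. Non-Gaussian clustered counts, where following up on large labels can help, are another natural direction.

## A Proof of the theoretical results

Subtracting known quantities, we assume $g=0$, so $f=r$. Write $\|v\|_K^2=v^\top Kv$ and $U-s=U\setminus\{s\}$. The *transcript* $\mathcal T$ of a procedure consists of its private randomness, the sequence of units it chose, and their labels.

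**Lemma 1.**

*(i) If $r\sim\mathcal N(h,K)$, then given $\mathcal T$ it is Gaussian with mean $h+KJ_S(r-h)$ and covariance $G_S$. The likelihood ratio of $\mathcal T$ relative to $h=0$ is $\exp(h^\top J_Sr-\frac12h^\top J_Sh)$.*

*(ii) $\operatorname{tr}(J_UG_R)\ge|U|-|R|$, with equality if $R\subseteq U$.*

*(iii) If $v$ is supported on $U$, then $(v^\top h)^2\le\|v\|_K^2\,h^\top J_Uh$.*

*(iv) For $s\in U$, we have $J_U(s,s)=\det K_{U-s}/\det K_U=\sigma_{U-s}(s)^{-2}$ and $G_{U-s}e_s=\sigma_{U-s}(s)^2KJ_Ue_s$.*

*Proof.* Fix the private randomness. The event that the procedure labels a given sequence of units and then stops depends only on the values at those units. Hence (i) follows from the usual Gaussian formulas for a fixed set.

For (ii), $\Pi_U=K^{1/2}J_UK^{1/2}$ is the orthogonal projection onto the span of $\{K^{1/2}e_s:s\in U\}$, and $\operatorname{tr}(J_UG_R)=\operatorname{tr}\Pi_U(I-\Pi_R)$. Part (iii) is Cauchy–Schwarz.

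For (iv), block inversion gives the first identity and also $(J_Ur)_s=(r-g_{U-s})(s)/\sigma_{U-s}(s)^2$. Taking covariances with $r$ gives the second. ∎

**Lemma 2.** *If $K$ is attractive, then for every $U$ the matrices $G_U$ and $KJ_U$ are entrywise nonnegative, and $J_U$ has nonpositive off-diagonal entries.*

*Proof.* We use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Let $\Delta=K^{-1}$ and $L=\Omega\setminus U$. The claims follow from

$$
(G_U)_{LL}=\Delta_{LL}^{-1},\qquad K_{LU}K_U^{-1}=-\Delta_{LL}^{-1}\Delta_{LU},\qquad K_U^{-1}=\Delta_{UU}-\Delta_{UL}\Delta_{LL}^{-1}\Delta_{LU}.\qquad∎
$$

### A.1 Proof of Proposition 1

Let $X$ be the reported estimate and $y=J_Sr$. By Lemma 1(i), $Ky=\mathbb E[r\mid\mathcal T]$. The law of total covariance gives

$$
\mathbb E[yy^\top]=K^{-1}(K-\mathbb EG_S)K^{-1}=J.
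$$

Unbiasedness gives $\mathbb E[Xr^\top]=C^\top K$. Since $X$ is a function of $\mathcal T$, it follows that $\mathbb E[Xy^\top]=C^\top$.

If $Jv=0$, then $v^\top y=0$ almost surely, so $C^\top v=0$. This proves the range statement. Next,

$$
0\preceq\mathbb E\big[(X-C^\top J^+y)(X-C^\top J^+y)^\top\big]=\mathbb E[XX^\top]-C^\top J^+C.
$$

The error covariance equals $\mathbb E[XX^\top]-C^\top KC$, which gives the lower bound.

If $S$ is drawn independently of $r$, then $C^\top J^+J_Sr$ has conditional mean $C^\top J^+Jr=C^\top r$. Its second moment is $C^\top J^+C$ because $J_SKJ_S=J_S$. ∎

We will use the case $C=\mathbf 1$ in the following form, with $w=J_SJ^+\mathbf 1$. If an unbiased procedure has cost at most $n$ and error at most $V$, there is a random vector $w$ supported on a random set $S$ such that

$$
\mathbb Ew=\mathbf 1,\qquad\mathbb E|S|\le n,\qquad\mathbb E\|w-\mathbf 1\|_K^2\le V. \tag{$*$}
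$$

### A.2 Proof of Proposition 2

Apply Proposition 1 with $C=I$. Then $J$ is invertible and $J^{-1}-K\preceq D$, so $J\succeq(K+D)^{-1}$. Since $\operatorname{tr}(KJ_S)=|S|$,

$$
\mathbb E|S|=\operatorname{tr}(KJ)\ge d(D).
$$

For attainment, multilinearity gives $\det(K+D)=\sum_S\det K_S\prod_{s\notin S}D_{ss}$. Differentiating in the entries of $K$ and dividing by $\det(K+D)$ gives

$$
\mathbb E_{S\sim P_D}J_S=(K+D)^{-1}. \tag{3}
$$

Thus the cost is $d(D)$, and $\hat f=(K+D)J_Sr$ is unbiased. Its second moment is $K+D$, so its error covariance is $D$. ∎

### A.3 Proof of Proposition 3

The first inequality follows by summing the map (2).

For the second, fix $R\ne\Omega$ and set $D_{ss}=V\sigma_R(s)/Z(R)$, so that $\operatorname{tr}D=V$. Write

$$
d(D)=\operatorname{tr}(K-G_R)(K+D)^{-1}+\operatorname{tr}G_R(K+D)^{-1}.
$$

The first term is at most $|R|$, because $K-G_R$ has rank $|R|$ and $0\preceq K-G_R\preceq K+D$. Since $D$ vanishes on $R$, the block of $(K+D)^{-1}$ on $\Omega\setminus R$ is the inverse of the corresponding block of $G_R+D$. The second term is therefore at most $\sum_{s\notin R}\sigma_R(s)^2/D_{ss}=Z(R)^2/V$. For $R=\Omega$, take $D=0$.

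For the third inequality, let $\operatorname{tr}D\le V$ and draw $R\sim P_D$. Units with $D_{ss}=0$ always belong to $R$, so Cauchy–Schwarz gives

$$
Z(R)^2/V\le\sum_{s:D_{ss}>0}\sigma_R(s)^2/D_{ss}.
$$

By (3), $\mathbb EG_R=K(K+D)^{-1}D$. The right side thus has expectation $\sum_{s:D_{ss}>0}[K(K+D)^{-1}]_{ss}$. This is at most $d(D)$, since the omitted diagonal entries equal 1. Also $\mathbb E|R|=d(D)$, so $\mathbb E[|R|+Z(R)^2/V]\le2d(D)$.

For the last claim, let $\Sigma$ be the error covariance of the map. Nesterov's theorem [14], in its dual form, states that every $\Sigma\succeq0$ satisfies $\Sigma\preceq D$ for some diagonal $D$ with

$$
\operatorname{tr}D\le\frac\pi2\max_{c\in\{\pm1\}^\Omega}c^\top\Sigma c.
$$

By Proposition 2, the cost is at least $d(D)$. Since $K+\frac2\pi D\succeq\frac2\pi(K+D)$, we have $d(D)\ge\frac2\pi d(\frac2\pi D)\ge\frac2\pi n_{\rm map}(V)$. ∎

### A.4 Proof of Proposition 4

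Take any unbiased procedure with cost $n$ and error at most $V$, and let $(w,S)$ satisfy $(*)$.

**(a)** Let $R\subseteq U$. We have $\sigma_R(s)\sigma_R(s')\ge G_R(s,s')$, with equality when $s=s'$. The off-diagonal entries of $J_U$ are nonpositive, so Lemma 1(ii) gives

$$
\sigma_R^\top J_U\sigma_R\le\operatorname{tr}(J_UG_R)=|U|-|R|. \tag{4}
$$

Fix $R$ and any vector $w'$ supported on $R$. Since $\sigma_R$ vanishes on $R$ and $\mathbb Ew=\mathbf 1$,

$$
Z(R)=\mathbb E\big[(w-w')^\top\sigma_R\big].
$$

The vector $w-w'$ is supported on $U=S\cup R$. By Lemma 1(iii), (4) and Cauchy–Schwarz,

$$
Z(R)^2\le\Big(\mathbb E\big[\|w-w'\|_K\sqrt{|S|}\big]\Big)^2\le n\,\mathbb E\|w-w'\|_K^2\le n\big(V+\|w'-\mathbf 1\|_K^2\big).
$$

The last step uses $\mathbb Ew=\mathbf 1$ to remove the cross term. Now let $(w',R)$ be an independent copy of $(w,S)$. Then $\mathbb EZ(R)^2\le2nV$, so $\mathbb E[|R|+Z(R)^2/V]\le3n$.

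**(b)** Let $\hat w(\omega)=N^{-1}\sum_sw(s)e^{2\pi i\omega\cdot s}$. Parseval's identity gives

$$
V\ge N\sum_\omega\lambda_\omega\,\mathbb E\big|\hat w(\omega)-1_{\{\omega=0\}}\big|^2. \tag{5}
$$

Consider a nonempty level set $B_x=\{\omega:\lambda_\omega>x\}$. It consists of all frequencies in some closed ball centered at zero. Cover this ball by $\kappa_p$ balls of half the radius. One of them contains a set $A\subseteq B_x$ with $|A|\ge|B_x|/\kappa_p$. Reducing a vector modulo $\mathbb Z^p$ to $(-\frac12,\frac12]^p$ cannot increase its norm. Hence all differences of elements of $A$ lie in $B_x$ modulo $\mathbb Z^p$.

The Hermitian matrix $H=[\hat w(a-a')]_{a,a'\in A}$ has trace $|A|\hat w(0)$. Its rank is at most $|S|$, because each unit in $S$ contributes a matrix of rank at most one. Therefore

$$
|A|^2\hat w(0)^2\le|S|\,\|H\|_F^2\le|S|\,|A|\sum_{\omega\in B_x}|\hat w(\omega)|^2.
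$$

Take square roots and then expectations. Using $\mathbb E\hat w(0)=1$ and Cauchy–Schwarz, we get $|A|\le n\sum_{B_x}\mathbb E|\hat w|^2$. With $k=\kappa_pn$, this implies

$$
\sum_{\omega\in B_x}\mathbb E\big|\hat w(\omega)-1_{\{\omega=0\}}\big|^2=\sum_{\omega\in B_x}\mathbb E|\hat w(\omega)|^2-1\ge\big(|B_x|/k-1\big)_+.
$$

Let $\delta=V/N$. Integrating over $x$ and using (5) gives $\int_0^\infty(|B_x|-k)_+\,dx\le k\delta$. Consequently,

$$
n_{\rm map}(V)\le d(\delta I)=\int_0^\infty\frac{\delta\,|B_x|}{(x+\delta)^2}\,dx\le k+\frac1\delta\int_0^\infty(|B_x|-k)_+\,dx\le2k.
$$

Proposition 3 gives the bound on $n_{\rm AM}$. ∎

### A.5 Proof of Proposition 5

Write $Z_j=Z(S_j)$, a nonincreasing sequence. By (1), it suffices to prove $\mathbb EZ_m^2\le mV$.

**(a)** Let $a_j=\sum_{|U|=j}\sqrt{\det K_U}$. We first show that, for every set $R$,

$$
(j+1-|R|)\,a_{j+1}\le a_jZ(R). \tag{6}
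$$

For $|U|=j+1$, Lemma 1(ii), Lemma 1(iv) and Cauchy–Schwarz give

$$
j+1-|R|\le\operatorname{tr}(J_UG_R)=\sum_{s\in U}\operatorname{Cov}\big((J_Ur)_s,(r-g_R)(s)\big)\le\sum_{s\in U}\sqrt{\frac{\det K_{U-s}}{\det K_U}}\;\sigma_R(s).
$$

Multiplying by $\sqrt{\det K_U}$ and summing over $U$ proves (6).

Set $W=\sqrt{kV}$. Since $k\ge n_{\rm AM}(V)$, some set $R$ has $|R|\le k$ and $Z(R)\le W$. We claim that

$$
\mathbb EZ_{2k}^2\le(2kW)^2\qquad\text{and}\qquad\mathbb EZ_{2k}^2\le4Z_0W. \tag{7}
$$

Assume $N>2k$, since otherwise $Z_{2k}=0$. By Lemma 1(iv), a sequence of $2k$ distinct units forming a set $U$ has probability $\sqrt{\det K_U}/\prod_{j<2k}Z_j$. Applying (6) for $j=k,\dots,2k-1$ gives

$$
\mathbb E\prod_{j<2k}Z_j=(2k)!\,a_{2k}\le\frac{(2k)!}{k!}\,a_kW^k. \tag{8}
$$

Applying (6) with the set $S_j$ gives $a_k\le\prod_{j<k}Z_j$ along every sequence. Hence (8) implies $\mathbb EZ_{2k}^k\le(2kW)^k$. Applying (6) with the empty set gives $a_k\le Z_0^k/k!$. Hence (8) also implies $\mathbb EZ_{2k}^{2k}\le(4Z_0W)^k$. Since $k\ge2$, Jensen's inequality proves (7).

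Given the current labeled set $S$, the algorithm continues as a fresh run with covariance $G_S$ on $\Omega\setminus S$. The set $R\setminus S$ satisfies the same two bounds in this new problem. We may therefore apply (7) to each block of $2k$ steps. With $x_i=(\mathbb EZ_{2ki}^2)^{1/2}/(4W)$, we obtain

$$
x_1\le k/2,\qquad x_{i+1}\le\sqrt{x_i}.
$$

Thus $x_i\le2$ for $i=1+\lceil\log_2\log_2k\rceil$, and $\mathbb EZ_m^2\le64kV\le mV$.

**(b)** *Step 1: a metric on the units.* By Lemma 2, $u=K\mathbf 1$ has positive entries. Let $x_s=r_s/u_s$, add a point $o$ with $x_o=0$, and define $\rho(s,s')=\sqrt{\operatorname{Var}(x_s-x_{s'})}$.

By Lemma 2, $J_U$ has nonpositive off-diagonal entries and $J_Uu\ge0$. Hence there are coefficients $c_{ss'}\ge0$ such that, for every $y$ with $y_o=0$,

$$
(u\circ y)^\top J_U(u\circ y)=\sum_{\{s,s'\}\subseteq U\cup\{o\}}c_{ss'}(y_s-y_{s'})^2,
$$

where $\circ$ is the entrywise product. Substituting $y=x$ and taking expectations gives Foster's identity, $\sum c_{ss'}\rho(s,s')^2=|U|$. The quadratic form is therefore at most $|U|$ whenever $y$ is 1-Lipschitz for $\rho$.

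*Step 2: any unbiased procedure yields a clustering.* Take $(w,S)$ from $(*)$. Fix a realization $(w',R)$ with $|R|/n+\|w'-\mathbf 1\|_K^2/V\le2$. Let $y_s$ be the distance from $s$ to $R\cup\{o\}$. This function is 1-Lipschitz and vanishes on $R\cup\{o\}$. Arguing as in A.4(a),

$$
\sum_su_sy_s=\mathbb E\big[(w-w')^\top(u\circ y)\big]\le\sqrt{(V+\|w'-\mathbf 1\|_K^2)(n+|R|)}\le W,\qquad W:=2\sqrt{nV}.
$$

Assign each unit to a nearest center in $R\cup\{o\}$, and let $k=|R|\le2n$.

*Step 3: uncertainty sampling finds the clusters.* Fix $A\ge2.2$. For a nonempty cluster $C$ with center $c$, and the algorithm's current labeled set $S$, let

$$
u_C=\sum_{s\in C}u_s,\qquad W_C=\sum_{s\in C}u_sy_s,\qquad Z_C=\sum_{s\in C}\sigma_S(s).
$$

The *core* of $C$ consists of its units with $y_s\le AW_C/u_C$. By Markov's inequality, the other units have total $u$-weight at most $u_C/A$. Call $C$ *settled* if $c=o$ or its core contains a labeled unit.

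The function $\tau(s)=\sigma_S(s)/u_s$, with $\tau(o)=0$, is the conditional standard deviation of $x_s$. It is therefore 1-Lipschitz for $\rho$ and vanishes on $S$. A settled cluster has $\tau(c)\le AW_C/u_C$, so $Z_C\le(1+A)W_C$. Every cluster has $u_C\tau(c)\le Z_C+W_C$, so its units outside the core contribute at most

$$
W_C+(Z_C+W_C)/A\le(1+A)W_C+Z_C/A
$$

to $Z(S)$. The next sample thus fails to settle a new cluster with probability at most $(1+A)W/Z(S)+1/A$. This is at most $2/A$ when $Z(S)>1.5A^2W$.

At most $k$ steps settle a new cluster. A union bound over sets of $m-k$ failing steps gives

$$
\Pr(Z_m>1.5A^2W)\le\binom mk(2/A)^{m-k}\le(2.2/A)^{m-k}.
$$

Here we used $k\le m/110$, so that $\binom mk\le(110e)^{m/110}\le1.1^{m-k}$. Since $m-k\ge218$, integrating this tail gives

$$
\mathbb EZ_m^2\le(1.5W)^2(2.2)^4\,\frac{m-k}{m-k-4}\le55W^2=220nV\le mV.\qquad∎
$$

### A.6 Proof of Proposition 6

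Let $B=(tK+D)^{-1}$ and $u=K\mathbf 1>0$.

*The rates are nonnegative.* The matrix $BK=D^{-1}(tD^{-1}+K^{-1})^{-1}$ is entrywise nonnegative. It follows that $Bu\ge0$, and that $B=(I-tBK)D^{-1}$ has nonpositive off-diagonal entries.

Let $s\notin S$ and $U=S\cup\{s\}$. By Lemma 2, $KJ_U\ge0$ and $KJ_Uu=u-G_U\mathbf 1\le u$ entrywise. Hence $(KJ_U)(s',s)\le u_{s'}/u_s$, and Lemma 1(iv) gives $G_S(s',s)\le G_S(s,s)\,u_{s'}/u_s$. Equality holds for $s'=s$, so

$$
\eta_t(s\mid S)=\sum_{s'}B(s,s')\,G_S(s',s)\ge\frac{G_S(s,s)}{u_s}(Bu)_s\ge0.
$$

*The law is correct.* Write

$$
p_t(S)=P_{D/t}(S)=\frac{t^{|S|}\det K_S\prod_{s\notin S}D_{ss}}{\det(tK+D)},\qquad\text{so that}\qquad\frac{d}{dt}\log p_t(S)=\frac{|S|}t-\operatorname{tr}(BK).
$$

The total rate of leaving $S$ is

$$
\operatorname{tr}(BG_S)=\operatorname{tr}(BK)-\operatorname{tr}(KBKJ_S).
$$

For $s\in S$, Lemma 1(iv) gives

$$
\frac{p_t(S-s)}{p_t(S)}=\frac{D_{ss}}{t\,\sigma_{S-s}(s)^2},\qquad\eta_t(s\mid S-s)=\sigma_{S-s}(s)^2\,[BKJ_S]_{ss}.
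$$

Using $DB=I-tKB$, the flow into $S$ divided by $p_t(S)$ is therefore

$$
\frac1t\operatorname{tr}(DBKJ_S)=\frac{|S|}t-\operatorname{tr}(KBKJ_S).
$$

Subtracting the rate of leaving gives $\frac d{dt}\log p_t(S)$. Thus $p_t$ solves the forward equation, and $p_0$ is the point mass at $\emptyset$. The state space is finite and the rates are continuous on $[0,\infty)$, so this solution is unique. ∎

### A.7 Proof of Proposition 7

*Step 1: a least favorable shift.* For $z\in\mathbb R^\Omega$, let $\Phi(z)$ be the infimum of $\mathbb E\|w-\mathbf 1\|_K^2$ over random vectors $w$ with mean $z$ that take finitely many values, each with at most $2n$ nonzero entries. When $z=\mathbf 1$, the estimator $w^\top f$ is unbiased. It therefore suffices to show $\Phi(\mathbf 1)\le4\varepsilon^2$.

Mixing distributions shows that $\Phi$ is convex, and mixing multiples of coordinate vectors shows that it is finite everywhere. It thus has a subgradient $\xi$ at $\mathbf 1$. Every vector $w$ with at most $2n$ nonzero entries satisfies

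$$
\|w-\mathbf 1\|_K^2\ge\Phi(w)\ge\Phi(\mathbf 1)+\xi^\top(w-\mathbf 1). \tag{9}
$$

If $\xi\ne0$, let $U$ maximize $\xi^\top J_U\xi$ over $|U|\le n$, and set

$$
h=\xi/\sqrt{\xi^\top J_U\xi},\qquad v=J_Uh.
$$

Then $h$ is $n$-undetectable, $v$ is supported on $U$, and $\|v\|_K=h^\top v=1$. If $\xi=0$, set $h=v=0$.

*Step 2: a transcript that is good under both models.* Let $Q_0$ and $Q_h$ be the laws of the transcript under the shifts $0$ and $h$. Under $Q_0$, the vector $J_Sr=K^{-1}\mathbb E[r\mid\mathcal T]$ has mean zero. Lemma 1(i) then gives

$$
\operatorname{KL}(Q_0\|Q_h)=\tfrac12\mathbb E[h^\top J_Sh]\le\tfrac12.
$$

By Pinsker's inequality, the total variation distance is at most $\frac12$.

Given the transcript, $F$ is Gaussian under both models. Let $w_S=J_SK\mathbf 1$. The two conditional laws have the same standard deviation $\varsigma=\|w_S-\mathbf 1\|_K$, and their means differ by $b=h^\top(\mathbf 1-w_S)$.

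By Markov's inequality, under each model the conditional coverage is below $\frac34$ with probability at most $0.2$. Under $Q_0$, the probability that either conditional coverage is below $\frac34$, or that the interval is longer than $2\varepsilon$, is therefore at most

$$
0.2+(0.2+0.5)+0.05<1.
$$

Fix a transcript for which none of these events occurs. An interval with Gaussian mass at least $\frac34$ contains all points within half a standard deviation of the mean. Applying this to both laws gives $\varsigma+|b|\le2\varepsilon$.

*Step 3: conclusion.* The vector $w=w_S+bv$ has at most $2n$ nonzero entries and satisfies $\xi^\top(w-\mathbf 1)=0$. By (9),

$$
\Phi(\mathbf 1)\le\|w-\mathbf 1\|_K^2\le(\varsigma+|b|)^2\le4\varepsilon^2.
$$

*The converse.* Take $w$ from $(*)$, which here has at most $n$ nonzero entries, and let $w'$ be an independent copy. If $h$ is $2n$-undetectable, Lemma 1(iii) gives

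$$
\operatorname{Var}(w^\top h)=\tfrac12\mathbb E\big((w-w')^\top h\big)^2\le\tfrac12\mathbb E\|w-w'\|_K^2\le V.
$$

Under $\mathcal N(h,K)$, the mean squared error of $w^\top f$ is $\mathbb E\|w-\mathbf 1\|_K^2+\operatorname{Var}(w^\top h)\le2V$. By Chebyshev's inequality, the interval $w^\top f\pm\sqrt{40V}$ has coverage at least $0.95$. ∎
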